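\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib,tikz}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pth}[2]{({#1}\rightsquigarrow{#2})}

\title{Identifiability of a tree-structured H\"usler--Reiss distribution
with latent variables by comparison along a single path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree-structured H\"usler--Reiss distribution describes the extremes of
variables placed on the nodes of a tree by means of one parameter per edge.
Asenova, Mazo and Segers proved that these parameters can be identified from a
subset of the variables exactly when each unobserved node has three or more
neighbors. Their proof, like the classical one for tree metrics, solves linear
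equations in sums along paths. We give a proof in which no equation is solved.
For any two distinct parameter vectors, some path between observable nodes is
such that one vector dominates the other on it, edge by edge. The extremal
coefficient of its two ends then tells the vectors apart. As the argument only
involves order, it also shows that the degree condition is sufficient for other
ordered families, such as the logistic one.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} multivariate extremes; latent
variables; identifiability; H\"usler--Reiss distribution; extremal coefficient;
tree metric}

\section{Introduction}

Graphs offer a way to describe the joint extremes of many variables with few
parameters. Trees are the most tractable case. They have been studied through
multivariate Pareto distributions by \citet{EH} and through regularly varying
Markov trees by \citet{Seg}, and they are used for approximation by \citet{HPS}.

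Think of water levels along a river and its tributaries. A confluence is a node
of the tree whether or not it has a gauge, so some variables may be latent. For
the tree-structured H\"usler--Reiss model, \citet[Proposition~3.1]{AMS} found out
when this matters: the edge parameters are identifiable if and only if no latent
node has degree one or two. \citet{AS} extended the criterion to block graphs.

The degree condition has a longer history. It is standard for latent tree models
\citep{Choi,Zw}, and its combinatorial content is the fact that the edge lengths
of a tree without nodes of degree two are determined by the distances between
its leaves; see \citet{Bun}, \citet[Chapter~7]{SS} and, for the linear algebra
involved, \citet{DHS}. The proofs known to us all work by cancellation. They
select several overlapping paths, split the sums along them into pieces, and
combine these so that only one edge survives. \citet{AMS} combine up to six path
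sums. The shortest version, the classical four-point formula, combines four.

The contribution of this note is a proof of the full criterion that uses one
path and no cancellation. Given two parameter vectors, we only record which of
the two is larger on each edge, and we find a path between observable nodes on
which these comparisons never conflict. The only properties of the
H\"usler--Reiss distribution that we need are read off from its distribution
function. Deducing injectivity from signs alone is the idea behind
sign-solvability of linear systems \citep{BS}. We are not aware of an earlier use
of it for the present problem, although the path property is elementary and may
have been noticed in another setting. The necessity of the degree condition is
the easy half, and there we keep the idea of \citet{AMS}.

The note is organized as follows. Section~\ref{sec:model} recalls the model, and
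Section~\ref{sec:latent} states and proves the criterion; together they are
self-contained. Section~\ref{sec:other} applies the same argument to other
families and Section~\ref{sec:concl} concludes. The Appendix contains a
comparison with the earlier proofs and the proof of the extension.

\section{The model and its margins}
\label{sec:model}

\subsection{Preliminaries}

\paragraph{Multivariate extremes.}
Put $V=\{1,\ldots,d\}$ with $d\ge2$. A random vector $X=(X_v,v\in V)$ with
unit-Pareto margins, $\P(X_v>x)=1/x$ for $x\ge1$, is in the max-domain of
attraction of a max-stable distribution $G$ with unit-Fr\'echet margins if
$\P(X\le nz)^n\to G(z)$ as $n\to\infty$ for all $z\in(0,\infty)^V$. We then write
$X\in D(G)$. The map $x\mapsto-\ln G(1/x_v,v\in V)$ is the stable tail dependence
function (stdf) of $X$.

The distribution of \citet{HR} with parameter matrix $\Lambda=(\lambda_{ij}^2)$
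is
\begin{equation}
\label{eq:HR}
  H_\Lambda(z)=\exp\Biggl\{-\sum_{u\in V}\frac1{z_u}\,
  \Phi_{|V|-1}\Bigl(\ln\frac{z_v}{z_u}+2\lambda_{uv}^2,\ v\in V\setminus u;\
  \Gamma_u\Bigr)\Biggr\},\qquad z\in(0,\infty)^V.
\end{equation}
Here $\Phi_p(\,\cdot\,;\Gamma)$ is the centered $p$-variate normal distribution
function with covariance matrix $\Gamma$, with $\Phi_0=1$, and
$(\Gamma_u)_{ij}=2(\lambda_{iu}^2+\lambda_{ju}^2-\lambda_{ij}^2)$ for
$i,j\in V\setminus u$. The standard normal distribution function is denoted by
$\Phi$.

\paragraph{Trees.}
A tree $\T=(V,E)$ is a connected undirected graph without cycles. The degree of a
node is the number of edges at it, and $\pth ab$ is the set of edges on the
unique path between $a$ and $b$. A walk in a tree that never returns along the
edge just used is a path. The distance from a node to an edge is the number of
steps to the nearer end of that edge.

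\subsection{Model definition}
\label{ssec:def}

For $\theta\in(0,\infty)^E$, let $H_\theta$ be the distribution \eqref{eq:HR}
with
\begin{equation}
\label{eq:p}
  4\lambda_{ab}^2=p_{ab}(\theta)=\sum_{e\in\pth ab}\theta_e^2,\qquad a,b\in V.
\end{equation}
The model consists of all $X$ with unit-Pareto margins such that
$X\in D(H_\theta)$ for some $\theta$. One member is
\begin{equation}
\label{eq:member}
  X^\theta=\bigl(g(Z_v),v\in V\bigr),\qquad Z\sim H_\theta,\qquad
  g(z)=1/(1-e^{-1/z}).
\end{equation}
Indeed, $g$ is increasing, turns unit-Fr\'echet variables into unit-Pareto ones,
and satisfies $g(z)/z\to1$ as $z\to\infty$. Since $H_\theta(z)^n=H_\theta(z/n)$,
we get $\P(X^\theta\le nz)^n=H_\theta(g^{-1}(nz_v)/n,v\in V)\to H_\theta(z)$.

Let $U\subseteq V$ be non-empty and let $z_v\to\infty$ in \eqref{eq:HR} for all
$v\notin U$. The terms with $u\notin U$ vanish, and in the others the normal
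distribution is replaced by a margin. Hence the $U$-margin $H_{\theta,U}$ of
$H_\theta$ is given by \eqref{eq:HR} with $U$ in place of $V$. It depends on
$\theta$ only through the sums $p_{ab}(\theta)$ with $a,b\in U$. In particular,
the extremal coefficient of two distinct nodes is
\begin{equation}
\label{eq:ec}
  l_{ab}(\theta)=-\ln H_{\theta,\{a,b\}}(1,1)
  =2\Phi\bigl(\sqrt{p_{ab}(\theta)}/2\bigr).
\end{equation}
From this well-known formula we retain a single property:
\begin{equation}
\tag{M}\label{eq:M}
  l_{ab}(\theta)\text{ depends only on }(\theta_e,e\in\pth ab)
  \text{ and is strictly increasing in each of these.}
\end{equation}

\section{Latent variables and the identifiability criterion}
\label{sec:latent}

Call the nodes in $U$ observable and the others latent. Weak convergence passes
to margins, so $X\in D(H_\theta)$ implies $X_U=(X_u,u\in U)\in D(H_{\theta,U})$.
Thus the law of $X_U$ determines $H_{\theta,U}$, or equivalently the stdf of
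$X_U$, and this in turn determines $l_{ab}(\theta)$ for all distinct $a,b\in U$.

We say that $\theta$ is \emph{identifiable from $X_U$} if two members of the
model whose observable subvectors have the same stdf must have the same
parameter. One may also put ``the same law'' in place of ``the same stdf''. The
proof below covers both readings.

\paragraph{Example.}
Let one latent node be joined to three observable ones, and change all three
parameters. Two of them move in the same direction. Their edges form a path
between observable nodes, and by \eqref{eq:M} the extremal coefficient of these
nodes changes. In a larger tree, we start from such a pair of edges, taken as far
out as possible, and prolong it.

\begin{prop}[\citealp{AMS}]
\label{prop:main}
Let $\T=(V,E)$ be a tree with set of observable nodes $U$, and let
$X\in D(H_\theta)$ have unit-Pareto margins. Then $\theta\in(0,\infty)^E$ is
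identifiable from $X_U$ if and only if all nodes in $V\setminus U$ have degree at
least three.
\end{prop}

\begin{proof}
\emph{Necessity.}
Let $v$ be latent and of degree one or two. Given any $\theta$, form $\theta'$ by
lowering the squared parameter of one edge at $v$ by a small $\varepsilon>0$ and
raising that of the other edge at $v$, if there is one, by $\varepsilon$. A path
between observable nodes uses either no edge at $v$ or two, so its sum
\eqref{eq:p} is unchanged. Hence $H_{\theta,U}=H_{\theta',U}$, and the subvectors
$X^\theta_U$ and $X^{\theta'}_U$ from \eqref{eq:member} have the same law and the
same stdf.

\emph{Sufficiency.}
Let $\theta\ne\theta'$. Call an edge $e$ \emph{positive} if $\theta_e>\theta'_e$
and \emph{negative} if $\theta_e<\theta'_e$. Fix an edge $e_0$ of either kind and
direct all other edges away from it. At each node, all edges but one are
outgoing, so a latent node has at least two outgoing edges. Call a node a
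\emph{fork} if it has two positive or two negative outgoing edges.

Let $\pi$ be the path formed by two such edges at a fork farthest from $e_0$, or
the edge $e_0$ alone if there is no fork. Interchanging $\theta$ and $\theta'$ if
needed, we may assume that the edges of $\pi$ are positive. There is no fork at
or beyond the ends of $\pi$, so each latent node there has an outgoing edge that
is not negative. As long as an end of $\pi$ is latent, prolong $\pi$ by such an
edge. The ends move away from $e_0$, so this stops, with a path between distinct
$a,b\in U$ such that
\begin{equation}
\label{eq:dom}
  \theta_e\ge\theta'_e\text{ for all }e\in\pth ab,
  \text{ with strict inequality at least once.}
\end{equation}
By \eqref{eq:M}, $l_{ab}(\theta)>l_{ab}(\theta')$. The observable subvectors
therefore differ in stdf, and hence in law.
\end{proof}

Adjacent latent nodes, observable inner nodes and edges with
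$\theta_e=\theta'_e$ need no separate treatment. The two trees below illustrate
the construction. Latent nodes are gray, $e_0$ is the middle edge, and the final
path is drawn in bold.
\begin{center}
\begin{tikzpicture}[scale=0.85,
  ob/.style={circle,draw,inner sep=2pt},
  la/.style={circle,draw,fill=gray!40,inner sep=2pt}]
  \node[ob] (a1) at (-2.3,1) {1};  \node[ob] (a2) at (-2.3,-1) {2};
  \node[ob] (a3) at (2.3,1) {3};   \node[ob] (a4) at (2.3,-1) {4};
  \node[la] (a5) at (-0.9,0) {5};  \node[la] (a6) at (0.9,0) {6};
  \draw[line width=2pt] (a1) -- node[above] {$+$} (a5);
  \draw (a2) -- node[below] {$-$} (a5);
  \draw[line width=2pt] (a5) -- node[above] {$+$} (a6);
  \draw (a6) -- node[above] {$-$} (a3);
  \draw[line width=2pt] (a6) -- node[below] {$0$} (a4);
  \begin{scope}[xshift=7.5cm]
  \node[ob] (b1) at (-2.3,1) {1};  \node[ob] (b2) at (-2.3,-1) {2};
  \node[ob] (b3) at (2.3,1) {3};   \node[ob] (b4) at (2.3,-1) {4};
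  \node[la] (b5) at (-0.9,0) {5};  \node[la] (b6) at (0.9,0) {6};
  \draw (b1) -- node[above] {$+$} (b5);
  \draw (b2) -- node[below] {$-$} (b5);
  \draw (b5) -- node[above] {$+$} (b6);
  \draw[line width=2pt] (b6) -- node[above] {$-$} (b3);
  \draw[line width=2pt] (b6) -- node[below] {$-$} (b4);
  \end{scope}
\end{tikzpicture}
\end{center}
On the left there is no fork and $e_0$ can be prolonged at both ends. On the
right, two negative edges block the way at node~6, but then these two edges
supply the path.

\section{Other parametric families}
\label{sec:other}

The construction of the path in \eqref{eq:dom} is valid for any two distinct
vectors in $\mathbb R^E$, and the model entered the proof of sufficiency only
through \eqref{eq:M}. This bears on the question, raised at the end of
\citet{AMS}, of going beyond the H\"usler--Reiss family.

Let $M_e$, $e\in E$, be independent, strictly positive random variables with mean
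one, the law of $M_e$ depending on a parameter $\theta_e$ in a real interval
$I_e$. Consider the stdf
\begin{equation}
\label{eq:gen}
  l(x;\theta)=\E\Biggl[\max_{v\in V}\ x_v\prod_{e\in\pth1v}M_e\Biggr],
  \qquad x\in[0,\infty)^V,\quad\theta\in\prod_{e\in E}I_e.
\end{equation}
Such functions arise from regularly varying Markov trees \citep{Seg,HPS}. The
extremal coefficient $l_{ab}(\theta)$ is now the value of \eqref{eq:gen} at the
indicator vector of $\{a,b\}$. Put $l_e(x,y;\theta_e)=\E[\max(x,yM_e)]$.

\begin{prop}
\label{prop:other}
Suppose that $l_e(x,y;\theta_e)$ is strictly increasing in $\theta_e$ for all
$e\in E$ and $x,y>0$. If all nodes in $V\setminus U$ have degree at least three,
then $\theta$ is determined by the coefficients $l_{ab}(\theta)$ for distinct
$a,b\in U$.
\end{prop}

The proof, in Appendix~\ref{app:proof}, amounts to checking \eqref{eq:M}. As an
example, the law $\P(M_e\le m)=(1+m^{-1/t})^{t-1}$, $m>0$, with
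$t=\theta_e\in(0,1)$, gives the logistic stdf $l_e(x,y;t)=(x^{1/t}+y^{1/t})^t$,
which is strictly increasing in $t$. Different edges may carry different
families. We make no claim about necessity in this generality.

\section{Conclusion}
\label{sec:concl}

When all latent nodes have degree at least three, changes in the edge parameters
cannot offset each other on every observable path, because on one such path they
all go the same way. This is enough to prove identifiability, and the additive
structure of the H\"usler--Reiss parameter matrix is needed only for the
converse. A natural next question is whether an argument by order exists for
block graphs.

\appendix
\section{Appendix}

\subsection{Comparison with the proofs by cancellation}

\citet{AMS} reach the path sums through a Gaussian limit for log-ratios of the
variables, which they derive from an auxiliary Markov tree. The more direct route
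\eqref{eq:ec} appears in their Section~4.3, for the purpose of estimation. They
then distinguish edges with zero, one or two latent ends, and at each latent end
they solve three equations in three unknowns.

The theory of tree metrics shortens this computation. For an edge $e$ with ends
$u$ and $v$, put $a=a'=u$ if $u$ is observable. Otherwise, leave $u$ by two
different edges other than $e$ and walk on to observable nodes $a$ and $a'$.
Choose $b$ and $b'$ from $v$ in the same way. Splitting four paths at $u$ and $v$
and cancelling the four outer pieces gives
\[
  2\theta_e^2=p_{ab}+p_{a'b'}-p_{aa'}-p_{bb'};
\]
see \citet[Example~1]{Zw} for the multiplicative form.

That proof is short too, and the gain over it lies in the ingredients rather than
in the number of lines. One path replaces four, no path sum is split or
subtracted, and nothing is used about the parameters except their order.
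Proposition~\ref{prop:other}, which assumes no additive representation, shows
that this is a real economy. On the other hand, cancellation yields a closed
formula for $\theta_e$. The criterion does not call for one, and our argument
does not provide one.

\subsection{Proof of Proposition~\ref{prop:other}}
\label{app:proof}

Fix distinct nodes $a$ and $b$, and let $c$ be the last node shared by the paths
from node~$1$ to $a$ and to $b$. Let $A$ and $B$ be the products of the $M_e$
over $\pth ca$ and $\pth cb$, an empty product being one. The product over
$\pth1c$ has mean one and is independent of $(A,B)$. Hence
$l_{ab}(\theta)=\E[\max(A,B)]\le2$, which involves only the edges of $\pth ab$.

Take such an edge $e$, say in $\pth cb$, and write $B=B'M_e$. The pair $(A,B')$
has positive components, is independent of $M_e$, and has a law that does not
involve $\theta_e$. Conditioning on it gives
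$l_{ab}(\theta)=\E[l_e(A,B';\theta_e)]$, which is strictly increasing in
$\theta_e$. So \eqref{eq:M} holds, and for $\theta\ne\theta'$ the path in
\eqref{eq:dom} provides $a,b\in U$ with $l_{ab}(\theta)\ne l_{ab}(\theta')$.
\qed

\end{document}
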